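# How Many Rejectors Does Multi-Class Abstention Need? Lower Bounds and Matching Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of the predictor-rejector formulation of multi-class abstention. Mao, Mohri and Zhong gave its first Bayes-consistent single-stage surrogate losses and noted that each is difficult to optimize. We show that, for costs above $1/2$, some such difficulty is unavoidable: no consistent predictor-rejector surrogate is at once convex, real-analytic and softmax-compatible, although any two of these properties can be achieved.

More generally, we determine exactly how many rejectors, or sign tests, a consistent convex analytic surrogate with finite minimizers needs. For $n$ classes and a cost $c<1-1/n$, the number is $\lceil c/(1-c)\rceil$. For learning to defer it is $n$, so the score-based formulation is optimal in this respect. The lower bound holds for any number of outputs and any Boolean rule combining the rejectors.

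We also quantify the cost of using too few rejectors. For strongly convex surrogates of class $C^s$, the supremum of the achievable exponents in a consistency bound is exactly $1/(2s-2)$. Infinitely differentiable ones admit no polynomial bound.

## 1 Introduction

A classifier deployed in medicine or in question answering must sometimes decline to answer, or pass the input to an expert. The loss describing this choice is discrete, so training relies on a surrogate loss. Which surrogates are available depends on how the decision to abstain is read from the model's outputs.

Three approaches are common. *Confidence-based methods* compare each estimated class probability with a threshold (Chow, 1970; Ni et al., 2019). The *score-based formulation* compares each class score with an additional rejection score (Mozannar and Sontag, 2020). The *predictor-rejector formulation* uses the sign of one separately learned function (Cortes et al., 2016). Thus, the first two use $n$ sign tests and the third uses one.

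The first two admit consistent cross-entropy surrogates. Ni et al. (2019) asked whether the third admits any consistent multi-class surrogate. Mao et al. (2024a) gave three, built on the mean absolute error, the constrained hinge loss and the $\rho$-margin loss. None is jointly convex, and two are not differentiable. The negative results in both papers concern particular algebraic forms of the loss, which leaves a natural question: *can a predictor-rejector surrogate be as regular as cross-entropy and, if not, how many rejectors would it take?*

We answer both parts. Section 3 identifies the obstruction, a corner of the abstention region. Section 4.1 proves the lower bound, Section 4.2 gives a matching surrogate, and Section 4.3 returns to a single rejector. Our contributions are as follows.

- A negative result for analytic surrogates, convex or not. With too few rejectors, every strict local minimizer at a corner gives rise to stationary points at, or arbitrarily close to, wrong decisions.
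- The exact number of rejectors needed by convex analytic surrogates, both for abstention and for deferral.
- An explicit cross-entropy surrogate attaining this number for abstention, with a consistency bound independent of $n$.
- The incompatibility of convexity, analyticity and softmax-compatibility for one rejector when $1/2<c<1-1/n$.
- The sharp exponent $1/(2s-2)$. The general barrier previously known for smooth strongly convex surrogates is $1/2$ (Frongillo and Waggoner, 2021).

Appendix A discusses related work, including the ideas we take from real algebraic geometry.

## 2 Preliminaries

Let $\mathcal Z$ be a finite set of outcomes and $\mathcal Y$ a finite set of predictions. On outcome $z$, predicting $y$ costs $\ell(y,z)\in[0,1]$ and abstaining costs $c(z)\in[0,1]$. For a conditional distribution $p$ on $\mathcal Z$, the *advantage* of $y$ over abstention is
$$\xi_y(p)=\sum_z p_z\,\big(c(z)-\ell(y,z)\big).$$
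In *standard abstention*, $\mathcal Y=\mathcal Z=\{1,\dots,n\}$, $\ell$ is the zero-one loss and $c$ is constant. Then $\xi_y(p)=p_y-\tau$, where $\tau=1-c$. We assume $0<c<1-1/n$, since for larger costs abstaining is never strictly optimal.

**Formulation with $m$ rejectors.** At each input, the model outputs a vector $u\in\mathbb R^d$. A *surrogate with $m$ rejectors* consists of:

- a loss $\mathsf L\colon\mathbb R^d\times\mathcal Z\to[0,\infty)$;
- a measurable prediction rule $\mathsf h\colon\mathbb R^d\to\mathcal Y$;
- an abstention rule $A(u)=B(\mathbb 1_{\rho_1(u)>0},\dots,\mathbb 1_{\rho_m(u)>0})$, where each $\rho_j\colon\mathbb R^d\to\mathbb R$ is real-analytic and $B$ is any Boolean function.

The learner abstains if $A(u)=1$ and predicts $\mathsf h(u)$ otherwise. We call the surrogate convex, analytic or $C^s$ when every $\mathsf L(\cdot,z)$ is.

A *predictor-rejector surrogate* has $u=(h,r)\in\mathbb R^n\times\mathbb R$, predicts $\arg\max_y h_y$, and abstains when $r\le0$. It is *softmax-compatible* if adding a constant to all coordinates of $h$ leaves the loss unchanged. We identify such a loss with its restriction to $\sum_y h_y=0$, so our results also cover constrained losses.

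**Consistency bounds.** The conditional risk is $\mathcal C_{\mathsf L}(u,p)=\sum_zp_z\mathsf L(u,z)$. The calibration gaps of the surrogate and of the abstention loss are
$$\Delta\mathcal C_{\mathsf L}(u,p)=\mathcal C_{\mathsf L}(u,p)-\inf_{u'}\mathcal C_{\mathsf L}(u',p),$$
$$\Delta\mathcal C_{\rm abs}(u,p)=\max\{0,\max_y\xi_y(p)\}-(1-A(u))\,\xi_{\mathsf h(u)}(p).$$
A surrogate is Bayes-consistent if and only if, for each fixed $p$, $\Delta\mathcal C_{\mathsf L}(u_i,p)\to0$ implies $\Delta\mathcal C_{\rm abs}(u_i,p)\to0$ (Ramaswamy and Agarwal, 2016).

It has a *consistency bound with exponent* $\alpha\in(0,1]$ if, for some constant $C$,
$$\Delta\mathcal C_{\rm abs}(u,p)\le C\,\Delta\mathcal C_{\mathsf L}(u,p)^\alpha\qquad\text{for all }u,p.\tag{1}$$
For symmetric and complete hypothesis sets, (1) is equivalent to the $(\mathcal H,\mathcal R)$-consistency bound of Mao et al. (2024a) with $\Gamma(t)=Ct^\alpha$. Indeed, an estimation error plus its minimizability gap is the expected calibration gap. Jensen's inequality gives one direction, and distributions supported on one input give the other.

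We say that $u$ is *misrouted* at $p$ if it abstains although $\max_y\xi_y(p)>0$, or accepts although $\max_y\xi_y(p)<0$. In both cases $\Delta\mathcal C_{\rm abs}(u,p)\ge|\max_y\xi_y(p)|$. For standard abstention, with $\delta(p)=|\max_yp_y-\tau|$, the definition also gives
$$\Delta\mathcal C_{\rm abs}(u,p)\le\delta(p)\,\mathbb 1_{u\text{ misrouted at }p}+\max_yp_y-p_{\mathsf h(u)}.\tag{2}$$

## 3 Counterexample for a single rejector

**Counterexample setting.** Take $n=3$, $c=0.6$ and $p(\theta)=(0.4+\theta_1,\ 0.4+\theta_2,\ 0.2-\theta_1-\theta_2)$. For small $\theta$, abstention is strictly optimal exactly on the open negative quadrant.

**One rejector fails.** Suppose that the optimal rejector value $r^*(\theta)$ of a consistent surrogate is analytic. Let $P$ be the lowest-degree non-zero homogeneous term of its Taylor series. Then $P\le0$ on the negative quadrant and $P\ge0$ on the other three. If $P$ has even degree, it vanishes on the negative quadrant. If it has odd degree, it vanishes on the two mixed quadrants. Both cases force $P=0$, a contradiction.

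This argument is in the spirit of Minsky and Papert (1969), and it does not settle the question. Minimizers of convex analytic losses need not be differentiable in $\theta$: the minimizer of $u^4/4-\theta u$ is $\theta^{1/3}$. The argument also says nothing about several rejectors. We use the following notion to handle both issues.

**Definition 1.** A full-support distribution $p^*$ is a *$k$-corner* if there are predictions $y_1,\dots,y_k$ such that:

1. $\xi_{y_i}(p^*)=0$ for all $i$, and $\xi_y(p^*)<0$ for every other $y$;
2. the map $v\mapsto(\xi_{y_i}(v))_{i\le k}$ sends $\{v:\sum_zv_z=0\}$ onto $\mathbb R^k$.

**Proposition 2 (Examples of corners).**

(i) *Standard abstention has a $k_c$-corner, where $k_c=\lceil c/(1-c)\rceil$.*

(ii) *Learning to defer with $n\ge2$ classes has an $n$-corner. Here $z=(z_1,z_2)$ consists of the label and the expert's answer, $\ell(y,z)=\mathbb 1_{y\ne z_1}$ and $c(z)=\mathbb 1_{z_2\ne z_1}$.*

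(iii) *Top-2 classification with abstention has an $(n-1)$-corner at every cost $0<c<1-2/n$. Here a prediction is a pair of labels, and it is correct if it contains the true label.*

The corners are given in Appendix D.1. Part (iii) shows that they can occur at arbitrarily small costs.

## 4 Surrogate losses with few rejectors

### 4.1 Negative results for analytic surrogates

Our first result assumes neither convexity nor consistency.

**Theorem 3 (Negative result for stationary points).** *Let $p^*$ be a $k$-corner and let $\mathsf L$ be an analytic surrogate with $m<k$ rejectors. Let $u^*$ be a strict local minimizer of $\mathcal C_{\mathsf L}(\cdot,p^*)$. Then every neighborhood of $(u^*,p^*)$ contains a pair $(u,p)$ such that $\nabla_u\mathcal C_{\mathsf L}(u,p)=0$ and $u$ lies in the closure of the set of outputs misrouted at $p$.*

The proof (Appendix D.2) counts approximate stationary points with signs, over the $2^k$ orthants around the corner. If all of them were routed correctly, one such count would equal $2^m$. The same count is a sum of signs of polynomials, which forces it to be divisible by $2^k$. For convex losses, stationary points are global minimizers, and we obtain the following.

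**Theorem 4 (Negative result for convex surrogates).** *Let $p^*$ be a $k$-corner and let $\mathsf L$ be a convex analytic surrogate with $m$ rejectors. If $\mathsf L$ is Bayes-consistent and $\mathcal C_{\mathsf L}(\cdot,p^*)$ attains its infimum, then $m\ge k$.*

The proof is in Appendix D.3. The theorem places no condition on the dimension $d$, the Hessian, the prediction rule or the Boolean function $B$.

### 4.2 Matching surrogate losses

We now show that $k_c$ rejectors suffice for standard abstention. Let $\mu=1/(1-c)$, and define polynomials $b_j$ by
$$\prod_{y=1}^n\big(1-\mu p_y+\mu p_y\,w\big)=\sum_{j=0}^nb_j(p)\,w^j.\tag{3}$$
Let $\pi(h)$ be the softmax of $h$, and let $\phi(t)=\sqrt{1+t^2}-1$. With outputs $u=(h,r_0,\dots,r_{k_c-1})$, define
$$\mathsf L(u,y)=-\log\pi_y(h)+\epsilon\sum_{j=0}^{k_c-1}\phi\big(r_j+b_j(\pi(h))\big),\qquad\epsilon=\frac1{24\,k_c\,\mu^2e^\mu}.\tag{4}$$
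The learner abstains when all $r_j\le0$, and otherwise predicts $\arg\max_yh_y$.

**Theorem 5 (Consistency bound with $k_c$ rejectors).** *The loss (4) is jointly convex, analytic and invariant under shifts of $h$. Its conditional risk attains its infimum at every full-support $p$. It satisfies (1) with $\alpha=1/(2\lfloor\mu\rfloor)$ and a constant depending only on $c$.*

The key step of the proof (Appendix D.4) is that the coefficients $b_j$ with $j\ge k_c$ are non-negative on the entire simplex. As a result, the first $k_c$ coefficients decide whether all $n$ inequalities $p_y\le\tau$ hold.

For deferral, Mozannar and Sontag (2020) proved the consistency of
$$-\log\pi_{z_1}(h)-\mathbb 1_{z_2=z_1}\log\pi_{n+1}(h),\qquad h\in\mathbb R^{n+1}.$$
This loss is convex and analytic, has minimizers at full-support distributions, and uses the $n$ rejectors $h_y-h_{n+1}$. Combining these two constructions with Proposition 2 and Theorem 4 gives our main result.

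**Corollary 6 (Exact number of rejectors).** *Consider Bayes-consistent convex analytic surrogates whose conditional risk attains its infimum at full-support distributions. The least possible number of rejectors is $\lceil c/(1-c)\rceil$ for standard abstention and $n$ for learning to defer.*

### 4.3 Limits of the predictor-rejector formulation

For $c\le1/2$, the loss (4) has a single rejector. Above $1/2$, no such loss exists, even without an assumption on minimizers.

**Theorem 7 (Three incompatible properties).** *Consider standard abstention with $1/2<c<1-1/n$. No Bayes-consistent predictor-rejector surrogate is convex, analytic and softmax-compatible. For any two of these three properties, some Bayes-consistent predictor-rejector surrogate has both.*

The proof (Appendix D.5) shows that consistency forces a convex softmax-compatible loss to have minimizers, so that Theorem 4 applies. The next result shows what can be achieved if analyticity is relaxed to finite smoothness.

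**Theorem 8 (Optimal exponent for $C^s$ surrogates).** *Let $s\ge q\ge2$ be integers.*

(a) *Let $p^*$ be a $k$-corner and let $\mathsf L$ be a convex $C^s$ surrogate with $m<k$ rejectors. Suppose that $\Delta\mathcal C_{\mathsf L}(u,p^*)\ge a|u-u^*|^q$ near a minimizer $u^*$, for some $a>0$. Then (1) requires $\alpha\le(q-1)/s$. If $q=2$, it requires*
$$\alpha\le\frac1{2s-2}.$$

(b) *For standard abstention, some softmax-compatible predictor-rejector surrogate of class $C^s$ is strongly convex on $\sum_yh_y=0$ and satisfies (1) for every $\alpha<1/(2s-2)$.*

The proof is in Appendix D.6. Thus, for $1/2<c<1-1/n$, no strongly convex predictor-rejector surrogate of class $C^3$ matches the square-root bounds of Mao et al. (2024a). Those of class $C^\infty$ satisfy (1) for no $\alpha>0$. Adding rejectors does not improve the critical exponent as long as there are fewer than $k_c$. Appendix B discusses the scope of these results.

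## 5 Conclusion

We showed that the corners of the abstention region limit the regularity of surrogates with few rejectors. Convex analytic surrogates with finite minimizers need exactly $\lceil c/(1-c)\rceil$ rejectors for standard abstention and $n$ for deferral. With fewer, more smoothness forces a weaker consistency bound for strongly convex losses. Mao et al. (2024a) argued that the predictor-rejector formulation can represent the Bayes solution with simpler functions than the score-based one. Our results give a separation in the other direction, for surrogate losses.

## Appendix A. Related work

Ni et al. (2019) derived a calibration condition for predictor-rejector losses and showed that natural pairwise losses violate it. Mao et al. (2024a) gave a necessary condition for losses of the form $\ell(h,y)\Phi(-\alpha r)+\Psi(c)\Phi(\beta r)$. Their Appendix D informally attributes the difficulty to the maximum over class scores, and our lower bound can be read as a rigorous form of that explanation. Product surrogates for related routing problems were recently studied by Montreuil et al. (2026), who prove inconsistency for particular ones, and by Liu et al. (2026), who prove consistency for hinge-based ones. The threshold $c=1/2$ also delimits the hinge surrogates of Ramaswamy et al. (2018).

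Convex calibration dimension (Ramaswamy and Agarwal, 2016) counts outputs and allows an arbitrary decision rule. The conditions of Khurana et al. (2025) also allow an arbitrary rule. We instead allow any number of outputs and count the sign tests in the rule.

Frongillo and Waggoner (2021) proved that smooth, locally strongly convex surrogates have exponent at most $1/2$. Mao et al. (2024b) showed that $1/2$ is the exact exponent for broad families of smooth classification losses. The smooth losses with linear rates of Cao et al. (2025) and Mohri and Zhong (2026) are not strongly convex.

Our divisibility argument comes from real algebraic geometry. Counting signs over a *fan* is classical in the theory of Bröcker and Scheiderer (see Bochnak et al., 1998), and Grötschel and Henk (2003) showed that a $d$-polytope needs at least $d$ polynomial inequalities. Parusiński and Szafraniec (1997) showed that topological degrees in polynomial families are sums of signs of polynomials. McCrory and Parusiński (2002) survey this theory, including Bonnard's fan criterion. Lemma 9 is a standard fact from that literature. What we add is Lemma 10, a quantitative version for minimizers of finitely differentiable functions with analytic tests.

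Describing polytopes by elementary symmetric functions is due to Bernig and to Averkov and Henk (see Averkov, 2008). Lemma 11 adapts that idea to the abstention region, using an extremal argument of Hoeffding (1956). The dyadic sum in Lemma 12 is a Whitney-type construction.

## Appendix B. Remarks on the main results

**Scope.** The lower bounds concern single-stage surrogates, and do not restrict the two-stage method of Mao et al. (2024a). For standard abstention they exclude a single rejector only when $c>1/2$, as Theorem 5 shows they must.

**Assumptions.** Attainment of the infimum cannot be dropped from Theorem 4. The last example in Appendix D.5 is convex, analytic and consistent with one rejector, but has no minimizers.

**Sharpness.** We do not know whether the exponent in Theorem 5 is the best possible with $k_c$ rejectors. Theorem 8 determines the supremum of the exponents, but not whether it is attained.

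## Appendix C. Useful lemmas

We use four published results.

- **Hermite's theorem** (Basu et al., 2006, Chapter 4). Suppose that $\mathbb R[v]/I$ is finite-dimensional and $Q$ is a polynomial. The form $(f,g)\mapsto\operatorname{Tr}(Qfg)$ on this algebra has signature $\sum_v\operatorname{sign}Q(v)$, summed over the distinct real zeros of $I$.
- **Curve selection** (Bochnak et al., 1998). If $0$ is in the closure of a semialgebraic set, there is an analytic curve $\gamma$ with $\gamma(0)=0$ and $\gamma(t)$ in the set for small $t>0$.
- **Łojasiewicz inequalities** (Bierstone and Milman, 1988, Section 6). Let $f,g$ be analytic near a compact semianalytic set. If $f=0$ implies $g=0$ on that set, then $|f|\ge b|g|^N$ on it, for some $b,N>0$. Also, an analytic function $f$ satisfies $|\nabla f(u)|\ge b|f(u)-f(0)|$ near $0$, for some $b>0$.
- **Recession** (Rockafellar, 1970, Theorem 8.6). A finite convex function that is bounded above on one ray of direction $v$ is non-increasing on every ray of direction $v$.

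### C.1 Lemma 9 and proof

**Lemma 9.** *Let $\Theta\colon\mathbb R^N\to\mathbb R^N$ be a polynomial map whose Jacobian determinant is not identically zero, and let $Q$ be a polynomial. There are non-zero polynomials $R_0,\dots,R_l$ such that, whenever $R_0(\omega)\ne0$, the set $\Theta^{-1}(\omega)$ is finite and*
$$\sum_{v\in\Theta^{-1}(\omega)}\operatorname{sign}Q(v)=\sum_{i=1}^l\operatorname{sign}R_i(\omega).$$

*Proof.* The components of $\Theta$ are algebraically independent, so $\omega=\Theta(v)$ embeds $\mathbb R[\omega]$ in $\mathbb R[v]$. Each $v_i$ is algebraic over $\mathbb R(\omega)$. Hence, after inverting a suitable non-zero $R_0\in\mathbb R[\omega]$, the ring $\mathbb R[v]$ becomes a finite module. Multiplying $R_0$ by a further factor makes this module free, with a basis $(g_i)$.

Let $H=(\operatorname{Tr}(Qg_ig_j))_{i,j}$. When $R_0(\omega)\ne0$, the matrix $H(\omega)$ represents the trace form on $\mathbb R[v]/(\Theta-\omega)$. By Hermite's theorem, its signature is the left-hand side.

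Over $\mathbb R(\omega)$, the matrix $H$ is congruent to a diagonal matrix with polynomial entries. Let $R_1,\dots,R_l$ be the non-zero entries. Multiply $R_0$ by a last factor, so that the change of basis is defined and invertible wherever $R_0\ne0$. ∎

### C.2 Lemma 10 and proof

For $\theta\in\mathbb R^k$ with non-zero coordinates, let $A^*(\theta)=1$ if all $\theta_i<0$, and $A^*(\theta)=0$ otherwise.

**Lemma 10.** *Let $s\ge q\ge2$ be integers, let $f_0,\dots,f_k$ be $C^s$ near $0\in\mathbb R^d$, and put $F_\theta=f_0+\sum_{i=1}^k\theta_if_i$. Suppose that, near $0$ and for some $a>0$,*
$$f_0(u)-f_0(0)\ge a|u|^q,\qquad|\nabla f_0(u)|\ge a|u|^{q-1}.\tag{5}$$
*Let $A$ be an abstention rule with $m<k$ rejectors, and let $\eta>0$. There is a constant $C$ such that, for every sufficiently small $t>0$, some pair $(\theta,u)$ satisfies $A(u)\ne A^*(\theta)$ and*
$$t^{1+\eta}\le|\theta_i|\le2t\ \ \text{for all }i,\qquad|u|\le Ct^{\frac1{q-1}},\qquad|\nabla F_\theta(u)|\le Ct^{\frac{s-1}{q-1}}.\tag{6}$$

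*Proof.* **Step 1: a polynomial model.** Let $T_i$ be the Taylor polynomial of $f_i$ of degree $s$ at $0$. Since $s\ge q$, the polynomial $T_0$ satisfies (5) near $0$ with constant $a/2$.

There is $\varrho>0$ such that $\nabla T_0(u)\ne-\lambda u$ for all $0<|u|\le\varrho$ and $\lambda\ge0$. Otherwise, curve selection gives an analytic curve $\gamma$ leaving $0$ along which $\nabla T_0(\gamma)=-\lambda\gamma$ with $\lambda\ge0$. The analytic function $|\gamma|^2$ is initially increasing, so $(T_0\circ\gamma)'=-\lambda\langle\gamma,\gamma'\rangle\le0$. This contradicts $T_0(\gamma)>T_0(0)$.

Choose $\Lambda>0$ with $\Lambda|u|^{2s+1}>|\nabla T_0(u)|$ for all $|u|\ge\varrho$, and define
$$G(\theta,u)=\nabla T_0(u)+\sum_{i=1}^k\theta_i\nabla T_i(u)+\Lambda|u|^{2s}u.$$
Then $G(0,\cdot)$ vanishes only at $0$. The last term dominates at infinity, so for $|\theta|,|\zeta|\le1$ all solutions of $G(\theta,u)=\zeta$ lie in one fixed ball. On that ball, $|G(0,u)|\ge a'|u|^{q-1}$ for some $a'>0$, and $|G(\theta,u)-G(0,u)|=O(|\theta|)$. Hence *every* real solution satisfies
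$$|u|^{q-1}=O(|\theta|+|\zeta|).\tag{7}$$

Let $\Theta(\theta,u)=(\theta,G(\theta,u))$. Its Jacobian determinant is $J=\det\partial_uG$. On large spheres $\langle G(\theta,u)-\zeta,u\rangle>0$, so $G(\theta,\cdot)$ has topological degree one. Thus, at each regular value $\omega$ of $\Theta$,
$$\sum_{v\in\Theta^{-1}(\omega)}\operatorname{sign}J(v)=1.\tag{8}$$
Almost every value is regular, by Sard's theorem. In particular $J\not\equiv0$.

**Step 2: one box in each orthant.** Choose $w_1,\dots,w_k\in(1,1+\eta)$ and $w_{k+1},\dots,w_{k+d}>\frac{s-1}{q-1}$, all linearly independent over $\mathbb Q$. For $\sigma\in\{\pm1\}^k$, let
$$E_\sigma(t)=\big\{(\theta,\zeta):\ t^{w_i}<\sigma_i\theta_i<2t^{w_i}\ \ (i\le k),\quad t^{w_{k+j}}<\zeta_j<2t^{w_{k+j}}\ \ (j\le d)\big\}.$$
Each box has volume $t^{\bar w}$, where $\bar w=\sum_iw_i$.

By Taylor's theorem, $\nabla F_\theta(u)-G(\theta,u)=O(|u|^{s-1})$ near $0$. Together with (7), this shows that for small $t$, every $(\theta,u)\in\Theta^{-1}(E_\sigma(t))$ satisfies (6) with a fixed $C$. It therefore suffices to refute, for small $t$, the statement
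$$A(u)=A^*(\sigma)\quad\text{for all }\sigma\text{ and all }(\theta,u)\in\Theta^{-1}(E_\sigma(t)).\tag{9}$$

**Step 3: polynomial rejectors.** Replace any identically zero $\rho_j$ by $-1$, which does not change $A$. There is an integer $D\ge1$ such that, in a fixed neighborhood of $0$, each set $\{|\rho_j|\le\varepsilon\}$ has volume $O(\varepsilon^{1/D})$. This is trivial if $\rho_j(0)\neq0$. Otherwise, after a rotation, Weierstrass preparation writes $\rho_j$ as a non-vanishing function times a monic polynomial in $u_1$, of some degree $D_j$. Then $|\rho_j|\le\varepsilon$ places $u_1$ within $O(\varepsilon^{1/D_j})$ of one of the $D_j$ roots, and Fubini's theorem gives the bound.

Let $P_j$ be the Taylor polynomial of $\rho_j$ of degree $M>(q-1)D\bar w$. If $\rho_j(u)P_j(u)\le0$, then $|\rho_j(u)|\le|\rho_j(u)-P_j(u)|=O(|u|^M)$. Hence the set
$$N_t=\big\{(\theta,u):|\theta|\le1,\ |u|\le Ct^{1/(q-1)},\ \rho_j(u)P_j(u)\le0\text{ for some }j\big\}$$
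has volume $o(t^{\bar w})$. So does $\Theta(N_t)$, since $J$ is bounded on bounded sets. For small $t$, each set $E_\sigma(t)\setminus\Theta(N_t)$ therefore has positive volume. On its preimage, $\operatorname{sign}\rho_j=\operatorname{sign}P_j\in\{\pm1\}$ for every $j$.

**Step 4: divisibility.** The indicator of a sign pattern $e\in\{\pm1\}^m$ is $2^{-m}\prod_j(1+e_j\operatorname{sign}P_j)$. Summing over the patterns on which $B=1$ gives integers $n_I$, depending only on $B$, such that on these preimages
$$2^mA(u)=\sum_{I\subseteq\{1,\dots,m\}}n_I\operatorname{sign}\prod_{j\in I}P_j(u).$$
Apply Lemma 9 to each polynomial $Q_I=J\prod_{j\in I}P_j$. This gives non-zero polynomials $R_{I,i}$ that do not depend on $t$. For each $\sigma$, choose a regular value $\omega_\sigma\in E_\sigma(t)\setminus\Theta(N_t)$ at which no $R_{I,0}$ vanishes. If (9) holds, then (8) gives
$$2^mA^*(\sigma)=\sum_{(\theta,u)\in\Theta^{-1}(\omega_\sigma)}2^mA(u)\operatorname{sign}J(\theta,u)=\sum_In_I\sum_{i\ge1}\operatorname{sign}R_{I,i}(\omega_\sigma).\tag{10}$$

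Let $R$ be any of the $R_{I,i}$. By rational independence, exactly one monomial $\omega^\beta$ of $R$ minimizes $\langle w,\beta\rangle$. For small $t$, this monomial dominates the others on all the boxes. Thus
$$\operatorname{sign}R(\omega_\sigma)=\pm\prod_{i\le k}\sigma_i^{\beta_i},$$
with a leading sign independent of $\sigma$. Its sum over $\sigma$ is $0$ or $\pm2^k$.

Summing (10) over $\sigma$ therefore gives a multiple of $2^k$ on the right and $2^m$ on the left. This is impossible, since $m<k$. ∎

### C.3 Lemma 11 and proof

**Lemma 11.** *Let $\nu=\lfloor\mu\rfloor$. There is $\kappa>0$, depending only on $c$, such that for every distribution $p$:*

- *if $\max_yp_y>\tau$, then $b_j(p)\le-\kappa\,\delta(p)^\nu$ for some $j<k_c$;*
- *if $\max_yp_y<\tau$, then $b_j(p)\ge\kappa\,\delta(p)^\nu$ for all $j<k_c$.*

*Proof.* Write $k=k_c$, $\delta=\delta(p)$, $a_y=\mu p_y$ and $\gamma=1-\mu/(\nu+1)>0$. Note that $\sum_ya_y=\mu\in(k,k+1]$.

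We first show that $b_j\ge0$ for $j\ge k$. Among the minimizers of $b_j$ on $\{a\ge0:\sum_ya_y=\mu\}$, take one with the fewest non-zero coordinates. Suppose that two non-zero coordinates differ. With their sum and all other coordinates fixed, $b_j$ is an affine function of their product, and this product lies in the interior of its range. The affine function is then constant, so one of the two coordinates can be moved to zero, a contradiction.

The minimizer thus has $l$ coordinates equal to $\mu/l$ and the rest zero. If $l<j$, then $b_j=0$. Otherwise
$$b_j=\binom lj(\mu/l)^j(1-\mu/l)^{l-j}\ge0,$$
because either $l=j$ or $l\ge k+1\ge\mu$.

*Case $\max_yp_y>\tau$.* The number $w_0=1-\tau/\max_yp_y\in[\delta,1)$ is a root of (3). Write $b_j=b_j^+-b_j^-$ for the positive and negative parts, and let $S=\sum_jb_j^+$. Evaluating (3) and its derivative at $w=1$ gives
$$S=1+\sum_{j<k}b_j^-\ge1,\qquad\sum_jjb_j^+=\mu+\sum_{j<k}jb_j^-\le\mu S.$$
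By Markov's inequality, $\sum_{j\le\nu}b_j^+\ge\gamma S\ge\gamma$. Hence
$$\sum_{j<k}b_j^-\ge\sum_jb_j^-w_0^j=\sum_jb_j^+w_0^j\ge\gamma\delta^\nu.$$

*Case $\max_yp_y<\tau$.* Every $1-a_y$ is at least $\delta$. At most $\nu$ of the $a_y$ exceed $1-\gamma$, and the others satisfy $1-a_y\ge e^{-a_y/(1-a_y)}\ge e^{-a_y/\gamma}$. Thus $b_0\ge\delta^\nu e^{-\mu/\gamma}$.

Let $N$ be a sum of independent Bernoulli variables with means $a_y$. For $1\le j<k$,
$$\frac{b_j}{b_0}=\sum_{|I|=j}\prod_{y\in I}\frac{a_y}{1-a_y}\ge\sum_{|I|=j}\prod_{y\in I}a_y=\mathbb E\binom Nj\ge\mathbb E[N-j+1]\ge1.$$
Both claims follow with $\kappa=\min\{\gamma/k,\ e^{-\mu/\gamma}\}$. ∎

### C.4 Lemma 12 and proof

Let $\chi\colon\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $v\in\mathbb R^n$, put
$$\psi(v)=1-\prod_y(1-\chi(v_y))-\prod_y\chi(-v_y),\qquad\psi_i(v)=\psi\big(2^i(v-\tau\mathbf 1)\big).$$
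Each $\psi_i$ is symmetric, takes values in $[-1,1]$, and has derivatives of order $j$ bounded by $O(2^{ij})$. It is non-negative when $\max_yv_y\ge\tau$ and non-positive when $\max_yv_y\le\tau$. Moreover, $|\psi_i(p)|=1$ when $\delta(p)\ge2^{-i}$.

Let $\bar h$ denote the orthogonal projection of $h$ onto $\{v:\sum_yv_y=1\}$, and let $e_y$ be the $y$-th basis vector.

**Lemma 12.** *Let $s\ge2$, and let $\lambda_0,\lambda_1,\ldots>0$ satisfy $\sum_i\lambda_i\le2$ and $\sum_i\lambda_i2^{is}<\infty$. Put $W(v,r)=\sum_i\lambda_i\sin(2^ir)\,\psi_i(v)$. For small $\epsilon>0$, the predictor-rejector surrogate*
$$\mathsf L((h,r),y)=|\bar h-e_y|^2+r^2+\epsilon\big(2-W(\bar h,r)\big)$$
*is $C^s$, softmax-compatible, and strongly convex on $\sum_yh_y=0$. It satisfies*
$$\Delta\mathcal C_{\mathsf L}(u,p)\ge\tfrac13\big(\max_yp_y-p_{\mathsf h(u)}\big)^2.$$
*If $u$ is misrouted at $p$, then also $\Delta\mathcal C_{\mathsf L}(u,p)\ge\frac16(\epsilon\,2^i\lambda_i)^2$ for $i=\lceil\log_2(1/\delta(p))\rceil$.*

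*Proof.* The series for $W$ and for its derivatives up to order $s$ converge uniformly to bounded functions, and $|W|\le2$. Up to a constant, the conditional risk is
$$F(v,r)=|v-p|^2+r^2-\epsilon W(v,r),\qquad v=\bar h.$$
For small $\epsilon$, its Hessian lies between $I$ and $3I$. This gives strong convexity and the inequality $F-\min F\ge|\nabla F|^2/6$.

Let $y$ maximize $p_y$ and let $y'=\mathsf h(u)\ne y$. Swapping $v_y$ and $v_{y'}$ leaves $W$ unchanged and does not increase $|v-p|$. By convexity, replacing both coordinates by their average does not increase $F$. At the averaged point, by symmetry, the derivative of $F$ along $e_y-e_{y'}$ is $-2(p_y-p_{y'})$. Thus $|\nabla F|^2\ge2(p_y-p_{y'})^2$ there, which proves the first bound.

Next, $\nabla F(p,0)=(0,-\epsilon g)$, where $g=\sum_j2^j\lambda_j\psi_j(p)$. The number $g$ has the sign of $\max_yp_y-\tau$, and $|g|\ge2^i\lambda_i$. If $u$ is misrouted, then $gr\le0$. By convexity,
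$$F(v,r)\ge F(p,0)-\epsilon gr\ge F(p,0)\ge\min F+\epsilon^2g^2/6.\qquad∎$$

## Appendix D. Proofs of main results

At a $k$-corner $p^*$, choose zero-sum vectors $v_1,\dots,v_k$ with $\xi_{y_i}(v_j)=\mathbb 1_{i=j}$, and set $p(\theta)=p^*+\sum_i\theta_iv_i$. For small $\theta$, this is a distribution and $\max_y\xi_y(p(\theta))=\max_i\theta_i$. If all $\theta_i\ne0$, it follows that
$$A(u)\ne A^*(\theta)\ \Longrightarrow\ u\text{ is misrouted at }p(\theta)\ \text{ and }\ \Delta\mathcal C_{\rm abs}(u,p(\theta))\ge\min_i|\theta_i|.\tag{11}$$
The function $F_\theta=\mathcal C_{\mathsf L}(\cdot,p(\theta))$ is affine in $\theta$, as Lemma 10 requires, with $f_0=\mathcal C_{\mathsf L}(\cdot,p^*)$.

### D.1 Proof of the examples of corners (Proposition 2)

(i) Let $k=k_c=\lceil1/\tau\rceil-1$, so that $k\tau<1<n\tau$. Give mass $\tau$ to $k$ labels and mass $(1-k\tau)/(n-k)\in(0,\tau)$ to each of the others. The map $v\mapsto(v_1,\dots,v_k)$ is onto because $k<n$.

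(ii) Here $\xi_y(p)=\Pr[z_1=y]-\Pr[z_2=z_1]$, and all $n$ advantages vanish at the uniform distribution. For $i\ne j$, moving mass from $(j,j)$ to $(i,i)$ changes $\xi$ in the direction $e_i-e_j$. Moving mass from $(i,i)$ to $(i,j)$ changes it in the direction $\mathbf 1$. These directions span $\mathbb R^n$.

(iii) Here $\xi_{\{i,j\}}(p)=p_i+p_j-\tau$. Take $p^*_j=c/(n-2)$ for $j\ge2$, and $p_1^*=\tau-c/(n-2)$. The condition on $c$ says that $2c/(n-2)<\tau$. Thus $p^*$ has full support, the $n-1$ pairs containing label $1$ have advantage zero, and the other pairs have negative advantage. Since $n\ge3$, the map $v\mapsto(v_1+v_j)_{j\ge2}$ is injective on zero-sum vectors, and hence onto $\mathbb R^{n-1}$. ∎

### D.2 Proof of the negative result for stationary points (Theorem 3)

Translate so that $u^*=0$. The first Łojasiewicz inequality gives $f_0(u)-f_0(0)\ge b|u|^{q_0}$ near $0$, for some integer $q_0\ge1$. The second then gives $|\nabla f_0(u)|\ge b'|u|^{q_0}$. Thus (5) holds with $q=q_0+1$.

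Fix a small $\varepsilon>0$. For $\sigma\in\{\pm1\}^k$, the set
$$K_\sigma=\{\theta:0\le\sigma_i\theta_i\le\varepsilon\text{ for all }i\}\times\overline{\{u:|u|<\varepsilon,\ A(u)\ne A^*(\sigma)\}}$$
is compact and semianalytic, since closures of semianalytic sets are semianalytic. By (11), it suffices to find a point of some $K_\sigma$ with $\nabla F_\theta(u)=0$ and $\prod_i\theta_i\ne0$.

Suppose there is none. The first Łojasiewicz inequality, applied to $|\nabla F_\theta(u)|^2$ and $\prod_i\theta_i$, gives $b,N>0$ such that
$$|\nabla F_\theta(u)|\ge b\prod_i|\theta_i|^N\quad\text{on every }K_\sigma.$$
Apply Lemma 10 with $\eta=1$ and an integer $s\ge q$ satisfying $(s-1)/(q-1)>2kN$. For small $t$, the resulting pair lies in some $K_\sigma$. Therefore $b\,t^{2kN}\le Ct^{(s-1)/(q-1)}$, which fails as $t\to0$. ∎

### D.3 Proof of the negative result for convex surrogates (Theorem 4)

Suppose that $m<k$. The set of minimizers of $f_0$ is non-empty and convex. By analyticity, it contains the whole line through any two of its points. It is therefore an affine space $u^*+V$.

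Each $\mathsf L(\cdot,z)$ is bounded on $u^*+V$, because the losses are non-negative and $p^*$ has full support. Applying the recession property to $v$ and $-v$ for $v\in V$ shows that each $\mathsf L(\cdot,z)$ is invariant under translation by $V$.

If $V=\mathbb R^d$, every output minimizes every conditional risk. Any fixed output is misrouted at some $p(\theta)$, so $\mathsf L$ is not consistent.

Otherwise, restrict the loss and the rejectors to $u^*+V^\perp$, where $u^*$ is a strict minimizer. Theorem 3 gives a distribution $p$, a stationary point $u$ of the restricted risk, and outputs $u_i\to u$ that are misrouted at $p$. By convexity and invariance under $V$, the point $u$ minimizes $\mathcal C_{\mathsf L}(\cdot,p)$ on $\mathbb R^d$. Thus $\Delta\mathcal C_{\mathsf L}(u_i,p)\to0$, while $\Delta\mathcal C_{\rm abs}(u_i,p)\ge|\max_y\xi_y(p)|>0$. So $\mathsf L$ is not consistent. ∎

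### D.4 Proof of the consistency bound with $k_c$ rejectors (Theorem 5)

Analyticity and shift invariance are clear. Let $K=4\mu^2e^\mu$, so that $\epsilon=1/(6k_cK)$.

**Derivative bounds.** The $\ell_1$ norm of the coefficients of a polynomial in $w$ is submultiplicative. The $y$-th factor of (3) has norm $\max\{1,2\mu p_y-1\}\le e^{\mu p_y}$. Differentiating in $p_y$ replaces that factor by $\mu(w-1)$, which has norm $2\mu$. Hence all first and second partial derivatives of each $b_j$ are at most $K$ in absolute value on the simplex.

**Convexity.** Differentiate along a line on which $h$ has velocity $v$. Let $\bar v$ and $\mathrm{Var}$ be the mean and variance of $v$ under $\pi=\pi(h)$. Then
$$\pi_y'=\pi_y(v_y-\bar v),\qquad\pi_y''=\pi_y\big((v_y-\bar v)^2-\mathrm{Var}\big),\qquad(-\log\pi_y)''=\mathrm{Var}.$$
It follows that
$$|(b_j\circ\pi)''|\le K\|\pi'\|_1^2+K\|\pi''\|_1\le3K\,\mathrm{Var}.$$
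Since $\phi''\ge0$ and $|\phi'|\le1$, we obtain $\mathsf L''\ge(1-3\epsilon k_cK)\,\mathrm{Var}\ge0$.

**Consistency bound.** The calibration gap is
$$t:=\Delta\mathcal C_{\mathsf L}(u,p)=\mathrm{KL}(p\,\|\,\pi)+\epsilon\sum_{j<k_c}\phi\big(r_j+b_j(\pi)\big).$$
For full-support $p$, it vanishes at $h=\log p$ and $r_j=-b_j(p)$, so the infimum is attained.

Since $\Delta\mathcal C_{\rm abs}\le1$, it suffices to prove (1) for $t\le\epsilon$. Pinsker's inequality gives $\|p-\pi\|_1\le\sqrt{2t}$. The identity $x^2=\phi(x)(\phi(x)+2)$ gives $|r_j+b_j(\pi)|\le\sqrt{3t/\epsilon}$. Hence
$$|r_j+b_j(p)|\le C_1\sqrt t,\qquad C_1=K\sqrt2+\sqrt{3/\epsilon}.$$
If $u$ is misrouted, Lemma 11 gives an index $j$ with $|r_j+b_j(p)|\ge\kappa\,\delta(p)^\nu$. Also, $\max_yp_y-p_{\mathsf h(u)}\le\|p-\pi\|_1$. By (2),
$$\Delta\mathcal C_{\rm abs}(u,p)\le(C_1/\kappa)^{1/\nu}\,t^{1/(2\nu)}+\sqrt{2t}.$$
Since $t\le1$ and all constants depend only on $c$, the theorem follows. ∎

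### D.5 Proof of the incompatibility result (Theorem 7)

**All three properties.** Suppose that $\mathsf L$ has all three and is consistent. Work on the subspace $\sum_yh_y=0$, and let $p^*$ be the corner of Proposition 2(i). Since $k_c\ge2$, Theorem 4 shows that $\mathcal C_{\mathsf L}(\cdot,p^*)$ has no minimizer.

A non-empty sublevel set is then closed, convex and unbounded, so it contains a ray with direction $v=(v^h,v^r)\ne0$. Each $\mathsf L(\cdot,y)$ is bounded on that ray. By the recession property,
$$\mathcal C_{\mathsf L}(u+\lambda v,p)\le\mathcal C_{\mathsf L}(u,p)\quad\text{for all }u,\ p\text{ and }\lambda\ge0.$$
We choose $p$ according to $v$.

- If $v^r>0$, take $p$ uniform. For large $\lambda$, the output $u+\lambda v$ accepts, although $1/n<\tau$.
- If $v^r<0$, take $p=e_1$. For large $\lambda$, the output abstains, at an excess cost $c$.
- If $v^r=0$, then $v^h$ is non-zero and sums to zero, so some coordinate $y$ is not maximal. Take $p=e_y$. For large $\lambda$, the output abstains or predicts a label other than $y$.

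In each case, every $u$ can be moved, without increasing its surrogate risk, to an output whose gap $\Delta\mathcal C_{\rm abs}$ is at least a fixed positive number. This contradicts consistency.

**Analytic and softmax-compatible.** The loss $(1-\pi_y(h))e^r+ce^{-r}$ is consistent, by Theorem 2 of Mao et al. (2024a).

**Convex and softmax-compatible.** Take $\lambda_i=2^{-i^2}$ in Lemma 12. The resulting loss is even $C^\infty$. It is consistent by (2) and the two bounds of that lemma.

**Convex and analytic.** Let $g=\sum_{i\ge0}8^{-i}\psi_i$. This function is $C^2$ and bounded, with bounded first and second derivatives, and $g(p)$ has the sign of $\max_yp_y-\tau$. For a standard Gaussian vector $N$, put
$$\tilde g(v,\beta)=\mathbb E\,g(v+e^{-\beta}N).$$
As a Gaussian convolution of a bounded function, $\tilde g$ is jointly analytic. With $\beta=\frac1n\sum_yh_y$, define
$$\mathsf L((h,r),y)=|\bar h-e_y|^2+e^{-\beta}+e^{-2\beta}+\epsilon\,\phi\big(r-\tilde g(\bar h,\beta)\big).$$
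Along a line with velocity $(\dot v,\dot\beta)$, differentiation under the expectation gives
$$|\tilde g''|\le C\big(|\dot v|^2+\dot\beta^2(e^{-\beta}+e^{-2\beta})\big).$$
Since $\phi''\ge0$ and $|\phi'|\le1$, the loss is convex for $\epsilon\le1/C$.

The calibration gap is obtained from the formula for $\mathsf L$ by replacing $e_y$ with $p$. If it tends to zero, then $\bar h\to p$, $\beta\to\infty$ and $r\to g(p)$. Consistency follows from (2). ∎

### D.6 Proof of the optimal exponent (Theorem 8)

(a) Translate so that $u^*=0$. By convexity, $|\nabla f_0(u)|\,|u|\ge f_0(u)-f_0(0)$, so (5) holds. Fix $\eta>0$, and let $(\theta,u)$ be the pair given by Lemma 10 at scale $t$. By (11),
$$\Delta\mathcal C_{\rm abs}(u,p(\theta))\ge t^{1+\eta}.$$

For $v$ near $0$, we have $F_\theta(v)-F_\theta(0)\ge a|v|^q-O(t|v|)$. This is positive on a sphere of radius $C't^{1/(q-1)}$, for a large constant $C'$. By convexity, $F_\theta$ has a global minimizer $u_\theta$ inside that sphere. Using (6),
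$$\Delta\mathcal C_{\mathsf L}(u,p(\theta))\le|\nabla F_\theta(u)|\,|u-u_\theta|=O\big(t^{s/(q-1)}\big).$$
Letting $t\to0$ in (1) gives $\alpha s/(q-1)\le1+\eta$.

If $q=2$, the Hessian of $f_0$ at $0$ is at least $2aI$. Thus $F_\theta$ is $a$-strongly convex on a fixed ball for small $\theta$, and $|u-u_\theta|\le|\nabla F_\theta(u)|/a$. The surrogate gap is then $O(t^{2s-2})$, which gives $\alpha(2s-2)\le1+\eta$. Letting $\eta\to0$ proves both claims.

(b) Take $\lambda_i=(i+1)^{-2}2^{-is}$ in Lemma 12. If $u$ is misrouted at $p$ and $\delta=\delta(p)$, then
$$\Delta\mathcal C_{\mathsf L}(u,p)\ge\frac{\epsilon^2}{6}\cdot\frac{(\delta/2)^{2s-2}}{\big(2+\log_2(1/\delta)\big)^4}.$$
For each $\alpha<1/(2s-2)$, the right-hand side is at least a positive constant times $\delta^{1/\alpha}$. Lemma 12 also gives $\max_yp_y-p_{\mathsf h(u)}\le\sqrt{3\,\Delta\mathcal C_{\mathsf L}(u,p)}$. Since $\alpha<1/2$ and $\Delta\mathcal C_{\rm abs}\le1$, inequality (2) yields (1). ∎
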